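# A short convergence proof for fully distributed PageRank computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Dai and Freris that their randomized Matching Pursuit algorithm converges exponentially to the PageRank vector. The proof 1) compares each update with a trial step towards the solution, 2) expands one square, and 3) uses nothing about the smallest singular value beyond its definition as a minimum. We also show that the original constant needs a correction when pages link to themselves, and we supply it.

## I. Problem Statement

PageRank [1] scores the pages of a network by its link structure. Consider $N$ pages, where page $j$ has $N_j\ge1$ outgoing links. Set $A_{i,j}=1/N_j$ if $j$ links to $i$, and $A_{i,j}=0$ otherwise. Fix $\alpha\in(0,1)$, write $\mathbf 1$ for the all-one vector, and let
$$M=\alpha A+\frac{1-\alpha}{N}\mathbf 1\mathbf 1^T .$$

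**Definition 1 (Scaled PageRank).** The scaled PageRank vector $\mathbf x^*$ is specified by $M\mathbf x^*=\mathbf x^*$, $\mathbf 1^T\mathbf x^*=N$ and $\mathbf x^*\ge0$.

Dai and Freris [2] compute $\mathbf x^*$ by a randomized algorithm, recalled in Section II-B, in which a page communicates only along its outgoing links. It maintains an estimate $\mathbf x_t$ and a residual $\mathbf r_t$. Let $\hat B$ be the matrix $B=I-\alpha A$ with its columns scaled to unit length, and let
$$\sigma=\min_{\|\mathbf u\|=1}\|\hat B\mathbf u\|$$
be its smallest singular value. Their main result [2, Proposition 2] states that, for all $t\ge0$,
$$\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\le\sigma^{-2}\|\mathbf r_0\|^2\Big(1-\frac{\sigma^2}{N}\Big)^t. \tag{1}$$

Several routes to such bounds are known. The algorithm is the least-squares coordinate descent of Leventhal and Lewis [3] applied to $\hat B$, and their analysis builds on Strohmer and Vershynin [4]. The proofs in [2], [3], [5] and [6], which include the shortest we know, share one plan. They compute the exact decrease of the squared residual, average it into a quadratic form, and bound that form by a spectral inequality. Here that inequality is $\hat B\hat B^T\succeq\sigma^2I$. A second one, $\hat B^T\hat B\succeq\sigma^2I$, then passes from the residual to the error.

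For composite convex problems, Richtárik and Takáč [7] compare the update with a move part of the way to the minimizer. Their argument passes through a separable upper model of the objective and through convexity estimates for that model. A third route, due to Nesterov [8] and extended by Lu and Xiao [9], tracks the squared distance and the objective together. We return to it in the Appendix.

In this note we borrow the comparison idea of [7] and apply it directly to the residual vector, where neither the model nor the convexity estimates are needed. The resulting proof has these features:

1. The contraction is one expansion of a square. It needs no projection matrices, no formula for the exact decrease, and no bound on $\hat B\hat B^T$.
2. A single inequality, the definition of $\sigma$, gives both the rate and the constant.
3. It proves (1) exactly for networks without self-links. With self-links, which [2] allows, (1) can be false, and the same proof gives the same rate with a corrected constant.

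No result from the references is used in the proofs.

## II. The proposed proof

We write $B(:,k)$ for the $k$-th column of $B$ and $\mathbf e_k$ for the $k$-th coordinate vector. The Euclidean and $l_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Let $d_k=\|B(:,k)\|$ and $D=\operatorname{diag}(d_1,\dots,d_N)$, so that $B=\hat BD$. Note that
$$d_k\ge B_{k,k}=1-\alpha A_{k,k}\ge1-\alpha. \tag{2}$$

### A. Problem reformulation

Put $\mathbf y=(1-\alpha)\mathbf 1$. The following fact is standard. The triangle inequality takes the place of the Gershgorin theorem and the Neumann series used in [2].

**Proposition 1.** The matrix $B$ is invertible, and $\mathbf x^*=B^{-1}\mathbf y$ is the only vector satisfying Definition 1.

*Proof.* The columns of $A$ are nonnegative and sum to one. Hence, for every $\mathbf z$,
$$\|B\mathbf z\|_1\ge\|\mathbf z\|_1-\alpha\|A\mathbf z\|_1\ge(1-\alpha)\|\mathbf z\|_1,$$
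so $B$ is invertible. When $\mathbf 1^T\mathbf x=N$, the equations $M\mathbf x=\mathbf x$ and $B\mathbf x=\mathbf y$ coincide. For $\mathbf x=B^{-1}\mathbf y$, summing the entries of $B\mathbf x=\mathbf y$ gives $\mathbf 1^T\mathbf x=N$. The displayed inequality gives $\|\mathbf x\|_1\le N$, and together these force $\mathbf x\ge0$. ∎

Thus $\hat B$ is invertible with unit columns, and $0<\sigma\le1$.

### B. The algorithmic description

**Algorithm 1 (Dai and Freris).** Start from $\mathbf x_0=\mathbf 0$ and $\mathbf r_0=\mathbf y$. At step $t$, draw $k$ uniformly from $\{1,\dots,N\}$, independently of the past, and set
$$\Delta=\frac{B(:,k)^T\mathbf r_t}{d_k^2},\qquad \mathbf x_{t+1}=\mathbf x_t+\Delta\,\mathbf e_k,\qquad \mathbf r_{t+1}=\mathbf r_t-\Delta\,B(:,k).$$

Two properties, both noted in [2], can be read off the update. First,
$$\mathbf r_t=B(\mathbf x^*-\mathbf x_t), \tag{3}$$
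because the two sides agree at $t=0$ and change by the same vector at each step. Second, $\Delta$ minimizes the quadratic $s\mapsto\|\mathbf r_t-sB(:,k)\|^2$, so
$$\|\mathbf r_{t+1}\|\le\|\mathbf r_t-sB(:,k)\|\quad\text{for every real } s. \tag{4}$$

### C. Convergence analysis

Fix $t$, and let $\mathbf v_k=(\mathbf x^*-\mathbf x_t)_k\,B(:,k)$ be the part of the residual caused by the error at page $k$. By (3) and the definition of $\sigma$,
$$\sum_{k}\mathbf v_k=\mathbf r_t,\qquad \sum_{k}\|\mathbf v_k\|^2=\|D(\mathbf x^*-\mathbf x_t)\|^2\le\sigma^{-2}\|\mathbf r_t\|^2. \tag{5}$$

If page $k$ removed the fraction $\sigma^2$ of its own error, the residual would become $\mathbf r_t-\sigma^2\mathbf v_k$. By (4), the actual update does at least as well as this trial step. Therefore, using (5),
$$
\begin{aligned}
\mathbb E\big[\|\mathbf r_{t+1}\|^2\,\big|\,\mathbf x_t\big]
&\le\frac1N\sum_k\|\mathbf r_t-\sigma^2\mathbf v_k\|^2\\
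&=\Big(1-\frac{2\sigma^2}{N}\Big)\|\mathbf r_t\|^2+\frac{\sigma^4}{N}\sum_k\|\mathbf v_k\|^2\\
&\le\Big(1-\frac{\sigma^2}{N}\Big)\|\mathbf r_t\|^2 .
\end{aligned}\tag{6}
$$

This yields the theorem.

**Proposition 2.** For every network and all $t\ge0$,
$$\mathbb E\|D(\mathbf x_t-\mathbf x^*)\|^2\le\sigma^{-2}\,\mathbb E\|\mathbf r_t\|^2\le\sigma^{-2}\|\mathbf r_0\|^2\Big(1-\frac{\sigma^2}{N}\Big)^t. \tag{7}$$
In particular, (1) holds if no page links to itself. For an arbitrary network, (1) holds with its right side multiplied by $(\min_kd_k)^{-2}$, which is at most $(1-\alpha)^{-2}$.

*Proof.* The first inequality is (5). The second follows from (6) by taking expectations and iterating. Finally, $\|D\mathbf z\|\ge(\min_kd_k)\|\mathbf z\|$. By (2), every $d_k$ is at least $1-\alpha$, and at least $1$ when $A_{k,k}=0$. ∎

**Remark 1.** The trial step depends on $\mathbf x^*$ and $\sigma$, but it is never executed. A general fraction $\theta$ in (6) gives the factor $1-(2\theta-\theta^2/\sigma^2)/N$, which is smallest at $\theta=\sigma^2$.

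**Remark 2.** Let $\sigma(B)$ be the smallest singular value of $B$ itself. By (3), $\|\mathbf x_t-\mathbf x^*\|\le\|\mathbf r_t\|/\sigma(B)$. So (7) also gives (1) for every network once the prefactor $\sigma^{-2}$ is replaced by $\sigma(B)^{-2}$, with the rate unchanged.

## III. Illustrative Examples

Two examples show that a correction for self-links cannot be avoided. In both, $N\ge2$, $\mathbf x^*=\mathbf 1$ and $\|\mathbf r_0\|^2=(1-\alpha)^2N$.

*Every page links only to itself.* Here $A=\hat B=I$ and $\sigma=1$. The estimate of a page jumps from $0$ to $1$ when the page is first drawn, and then stays there. Hence
$$\mathbb E\|\mathbf x_t-\mathbf x^*\|^2=N(1-1/N)^t .$$
This is exactly $(1-\alpha)^{-2}$ times the right side of (1). So (1) fails at every $t$, while (7) and the corrected bounds hold with equality.

*Every page links to all pages, itself included.* Here $B=I-\frac{\alpha}{N}\mathbf 1\mathbf 1^T$ is symmetric with eigenvalues $1-\alpha$ and $1$. All its columns have the same length $d$, where $d^2=1-(2\alpha-\alpha^2)/N<1$. Thus $\sigma=(1-\alpha)/d$, and at $t=0$ inequality (1) would say $N\le d^2N$. So (1) can fail on a strongly connected network too.

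The step of [2] that breaks down is its last one, $\|B\mathbf z\|\ge\sigma\|\mathbf z\|$. It is valid when all $d_k\ge1$, but a self-link at page $k$ makes $d_k<1$. The exponential rate claimed in [2] is unaffected.

## IV. Discussions

The convergence theorem reduces to (5) and (6): the residual is a sum of $N$ pieces, and a randomly drawn page does at least as well as it would by removing a fixed fraction of its own piece.

The earlier proofs are already short, so the saving is in ingredients more than in lines. Compared with [2], [3], [5] and [6], the exact decrease, its averaged quadratic form and the spectral bound on that form are all gone. Compared with [7], only the choice of the trial step remains. We claim no novelty for that idea or for the rate.

## V. Appendix – A faster rate

This section is not needed for Proposition 2. We take the potential of Nesterov [8, Theorem 5], also used in [9, Theorem 1], and the rate below is the one found there. For Algorithm 1 its one-step estimate is an identity, and the constant in (7) is preserved.

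Let $\mathbf u_t=D(\mathbf x^*-\mathbf x_t)$, so that $\mathbf r_t=\hat B\mathbf u_t$, and let $V_t=\|\mathbf u_t\|^2+\|\mathbf r_t\|^2$. If page $k$ is drawn and $c=\hat B(:,k)^T\mathbf r_t$, then
$$\mathbf u_{t+1}=\mathbf u_t-c\,\mathbf e_k,\qquad \mathbf r_{t+1}=\mathbf r_t-c\,\hat B(:,k).$$
The two squared norms change by $c^2-2c\,(\mathbf u_t)_k$ and $-c^2$, respectively. Adding these and averaging over $k$ gives
$$\mathbb E[V_{t+1}\mid\mathbf x_t]=V_t-\frac2N(\hat B\mathbf u_t)^T\mathbf r_t=V_t-\frac2N\|\mathbf r_t\|^2. \tag{8}$$

By (5),
$$(1+\sigma^2)\|\mathbf u_t\|^2\le V_t\le(1+\sigma^{-2})\|\mathbf r_t\|^2. \tag{9}$$
The upper bound in (9) turns (8) into $\mathbb EV_{t+1}\le\rho\,\mathbb EV_t$, where $\rho=1-\frac{2\sigma^2}{(1+\sigma^2)N}\ge0$. Applying the lower bound at time $t$ and the upper bound at time $0$, we obtain
$$\mathbb E\|D(\mathbf x_t-\mathbf x^*)\|^2\le\sigma^{-2}\|\mathbf r_0\|^2\Big(1-\frac{2}{1+\sigma^2}\cdot\frac{\sigma^2}{N}\Big)^t .$$

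Since $\mathbf 1^TB=(1-\alpha)\mathbf 1^T$, there is a real unit vector $\mathbf z$ with $B\mathbf z=(1-\alpha)\mathbf z$. Without self-links, this gives $\sigma\le\sigma\|D\mathbf z\|\le\|B\mathbf z\|=1-\alpha$. For such networks and the usual value $\alpha=0.85$, the term $\sigma^2/N$ in (1) can therefore be replaced by $1.95\,\sigma^2/N$.
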